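# A Short Proof of Global Convergence for the Random Subspace Homogenized Trust Region Method

Claude

*Autonomous unpublished manuscript*

## Abstract

The Random Subspace Homogenized Trust Region method (RSHTR) of Higuchi, Poirion and Takeda computes each step from an eigenvector of a small sketched matrix. Their main theorem states that, with high probability, the method reaches an $\varepsilon$-approximate first-order stationary point in $O(\varepsilon^{-3/2})$ iterations. We give a simpler proof, based on one inequality that compares the computed direction with an arbitrary trial vector. The zero vector yields the decrease of the objective, and a multiple of the sketched gradient yields the stopping guarantee. The proof needs no multiplier estimates, no separate treatment of degenerate eigenvectors, and no lower bound on the singular values of the sketch. It keeps the original assumptions and parameters and gives a smaller failure probability. The same inequality also covers truncated Lanczos solves and second-order stationarity under rank deficiency.

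## 1 Introduction

This paper concerns the problem
$$\min_{x\in\mathbb R^n} f(x),$$
where $f$ is twice continuously differentiable, has a finite infimum, and need not be convex. When $n$ is large, a random subspace method draws a matrix $P_k\in\mathbb R^{s\times n}$ at each iteration and takes a step of the form $P_k^\top u$. RSHTR (Higuchi et al., 2025) obtains $u$ from an eigenvalue problem of order $s+1$. Its main guarantee, Theorem 3.1 of that paper, is global convergence to an $\varepsilon$-approximate first-order stationary point ($\varepsilon$-FOSP) in $O(\varepsilon^{-3/2})$ iterations.

**Table 1.** Ingredients of the two proofs. Here $t$ is the last coordinate of the eigenvector, $C$ is an absolute constant, and $U_\varepsilon$ is the iteration bound.

| | Higuchi et al. (2025) | This paper |
|---|---|---|
| Subproblem | Optimality system with a multiplier | One comparison inequality |
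| Decrease of $f$ | Separate lemmas for $t=0$ and $t\ne0$ | Trial vector $0$ |
| Final gradient | Linear system and multiplier bound | Trial vector along $-P_k\nabla f(x_k)$ |
| Singular values of $P_k$ | Largest and smallest | Largest only |
| Sketched gradient | Johnson–Lindenstrauss lemma | Markov's inequality |
| Failure probability | $4e^{-Cs/4}+(2U_\varepsilon+2)e^{-s}$ | $2U_\varepsilon e^{-s}$ |

**Overview of the existing proof:** The only proof known to us is the original one, summarized in Table 1. It treats the eigenvalue problem as a trust region subproblem and works with its optimality system. To bound the final gradient, it recovers the reduced direction from the full one through the smallest singular value of the sketch, and then eliminates the multiplier. We ask:

> *Can the theorem be proved just by comparing values of the model?*

**Our research idea:** The direction of RSHTR does at least as well as every trial vector, once the value of that vector is divided by one plus its squared length. A short direction cannot reduce the model by much. Therefore, if the direction is short, no trial vector reduces the model by much, and the gradient must be small. This reasoning never uses the length of the reduced direction.

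**Contribution:** We obtain

- the main theorem of Higuchi et al., for every $1\le s\le n$ and with the failure probability in Table 1 (Theorem 3.1, proved in full in Appendices A and B);
- the same theorem when the eigenvalue computation is cut to two Lanczos steps, and a sharper dependence on $n/s$ when $n\ge25s$ (Propositions 3.1 and 3.2);
- a second-order guarantee under rank deficiency, from a third choice of trial vector (Theorem 3.2).

The local convergence theorems of Higuchi et al. are separate results and are not treated here.

### 1.1 Existing analyses of homogenized and random subspace methods

RSHTR is a sketched version of the homogeneous second-order descent method of Zhang et al. (2022), and its analysis follows theirs. Recent descendants, such as Chen et al. (2026), still use a multiplier and a case distinction on $t$. Their gradient estimate tests a semidefinite optimality condition along the gradient, and is a close relative of our Lemma 3.3. The count of iterations by a fixed decrease per step is the same here as in all these works.

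Our tools are classical. Reading an eigenvector of the augmented Hessian as a stationary point of a rational model goes back at least to Banerjee et al. (1985). Comparison with a step along the gradient is the Cauchy point argument of trust region theory (Conn et al., 2000). Our two conditions on the sketch are those defining a "true iteration" in Cartis et al. (2022, Definition 3.1). What we add is the observation that Lemma 3.1 holds for both forms of the RSHTR direction and can replace the rest of the subproblem analysis.

**Notations.** Norms are Euclidean or spectral. We write $g_k=\nabla f(x_k)$, $H_k=\nabla^2f(x_k)$ and $D=f(x_0)-\inf f$. As in Higuchi et al., a point $x$ is an $\varepsilon$-FOSP if $\|\nabla f(x)\|=O(\varepsilon)$. It is an $\varepsilon$-SOSP (second-order stationary point) if in addition $\lambda_{\min}(\nabla^2f(x))\ge-O(\sqrt\varepsilon)$. In both definitions the implied constants may depend on $n/s$, and we display this dependence.

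## 2 The method

### 2.1 Existing algorithm: RSHTR

Fix $1\le s\le n$, parameters $\delta,\Delta>0$, and a starting point $x_0$.

**Algorithm 1 (RSHTR).** For $k=0,1,2,\dots$:

1. Draw $P_k\in\mathbb R^{s\times n}$ with independent $\mathcal N(0,1/s)$ entries, independently of the past. Put $\tilde g_k=P_kg_k$ and $\tilde H_k=P_kH_kP_k^\top$.
2. Let $[v_k;t_k]$ minimize $z^\top F_kz$ over $\|z\|\le1$, where
$$F_k=\begin{bmatrix}\tilde H_k&\tilde g_k\\ \tilde g_k^\top&-\delta\end{bmatrix}.$$
3. Put $u_k=v_k/t_k$ if $t_k\ne0$, and $u_k=v_k$ otherwise. Put $d_k=P_k^\top u_k$.
4. If $\|d_k\|\le\Delta$, stop and output $\hat x=x_k$. Otherwise set $x_{k+1}=x_k+\Delta d_k/\|d_k\|$.

### 2.2 The regularized model

When discussing a single iteration, we drop the index $k$ and define
$$m(p)=g^\top p+\tfrac12p^\top Hp,\qquad \psi(w)=m(P^\top w)+\tfrac\delta2\|w\|^2$$
for $p\in\mathbb R^n$ and $w\in\mathbb R^s$. Thus $\psi(w)=\tilde g^\top w+\frac12w^\top(\tilde H+\delta I)w$.

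## 3 Theoretical analysis

We state the results in this section and prove them in the appendices. The assumption and the parameters are those of Higuchi et al., and they are in force throughout.

**Assumption 1.** The gradient of $f$ is $L$-Lipschitz and its Hessian is $M$-Lipschitz.

Fix an absolute constant $\mathcal C\ge1+\sqrt2$ and set
$$\kappa=\sqrt{n/s}+\mathcal C,\qquad 0<\varepsilon\le\frac{M^2}{8},\qquad \delta=\kappa^2\sqrt\varepsilon,\qquad \Delta=\frac{\sqrt\varepsilon}{M}.$$
We abbreviate $A=\kappa^2L+\delta$ and $U_\varepsilon=\lfloor3M^2D\varepsilon^{-3/2}\rfloor+1$. We call an iteration *good* if
$$\|P\|\le\kappa\qquad\text{and}\qquad\|Pg\|\ge\|g\|/5 .$$

The first lemma contains everything we need about the subproblem. It holds for every matrix $P$.

**Lemma 3.1 (Comparison inequality).** *We have $g^\top d\le0$, and*
$$\psi(u)\le\frac{\psi(w)}{1+\|w\|^2}\qquad\text{for all }w\in\mathbb R^s. \tag{1}$$

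Taking $w=0$ handles long directions.

**Lemma 3.2.** *If iteration $k$ is good and $\|d_k\|>\Delta$, then $f(x_{k+1})\le f(x_k)-\varepsilon^{3/2}/(3M^2)$.*

Taking $w$ along $-\tilde g$ handles short directions.

**Lemma 3.3.** *If iteration $k$ is good and $\|d_k\|\le\Delta$, then $(1-100\Delta^2)\|g_k\|\le51A\Delta$.*

These three lemmas are deterministic. Randomness enters through the next one.

**Lemma 3.4.** *Conditionally on $x_k$, iteration $k$ is good with probability at least $1-2e^{-s}$.*

### 3.1 Global convergence to an $\varepsilon$-FOSP

**Theorem 3.1 (Global convergence to an $\varepsilon$-FOSP).** *With probability at least $1-2U_\varepsilon e^{-s}$, RSHTR stops within $U_\varepsilon=O(\varepsilon^{-3/2})$ iterations and its output satisfies*
$$\|\nabla f(\hat x)\|\le51A\Delta+100\sqrt{2LD}\,\Delta^2=O\big((n/s)\sqrt\varepsilon\big). \tag{2}$$
*When $\varepsilon\le M^2/200$, it also satisfies $\|\nabla f(\hat x)\|\le102A\Delta$. In particular, if $s=O(n\varepsilon^{1/\tau})$ for a constant $\tau>0$, then $\hat x$ is an $\varepsilon$-FOSP, with*
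$$\|\nabla f(\hat x)\|=O\big((n/s)^{(2+\tau)/2}\,\varepsilon\big).$$

This contains Theorem 3.1 of Higuchi et al., together with the factor $(n/s)^{(2+\tau)/2}$ that they report after it. If one outputs $x_k+d_k$ in place of $x_k$, the gradient norm changes by at most $L\Delta$, so the orders are unchanged.

The original proof derives its gradient estimate at a fixed iteration and applies it at the final one, whose index depends on the sketches. We avoid that step by requiring all of the first $U_\varepsilon$ iterations to be good.

As in the original theorem, the condition on $s$ serves to convert $\sqrt\varepsilon$ into $\varepsilon$, and it cannot be dropped. Take $f(x)=\|x\|^2/2$, $L=M=1$ and $\|x_0\|=\Delta/2$. Inequality (1) with $w=0$ gives $m(d_0)\le0$, hence $\|d_0\|\le2\|x_0\|=\Delta$. The method stops at once, with gradient norm $\sqrt\varepsilon/2$.

Because the proof uses only two trial vectors, it does not need an exact eigenvector.

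**Proposition 3.1.** *Theorem 3.1 remains true if Step 2 minimizes over the unit ball of any subspace of $\mathbb R^{s+1}$ containing $[0;1]$ and $[\tilde g_k;0]$.*

The smallest such subspace is generated by two Lanczos steps from $[0;1]$. Minimizing over it takes one Hessian–vector product.

The smallest singular value of the sketch is not needed for Theorem 3.1. If we do use it, the same comparison gives a better bound, which is free of $D$ for all $\varepsilon\le M^2/8$.

**Proposition 3.2.** *If $n\ge25s$, the bound (2) in Theorem 3.1 can be replaced by*
$$\|\nabla f(\hat x)\|\le125\sqrt{s/n}\,A\Delta=O\big(\sqrt{n/s}\,\sqrt\varepsilon\big).$$
*Under $s=O(n\varepsilon^{1/\tau})$, this is $O((n/s)^{(1+\tau)/2}\varepsilon)$.*

### 3.2 Global convergence to an $\varepsilon$-SOSP

Letting the trial vector in (1) tend to infinity gives a bound on the curvature.

**Theorem 3.2 (Global convergence to an $\varepsilon$-SOSP under rank deficiency).** *Fix an integer $1\le r\le s$ and put $q=s-r+1$. With probability at least $1-2U_\varepsilon e^{-s}-e^{-q}$, the conclusions of Theorem 3.1 hold and, if $\operatorname{rank}\nabla^2f(\hat x)\le r$, then*
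$$\lambda_{\min}(\nabla^2f(\hat x))\ge-\frac sq\,e^{3+2s/q}\,\Theta,$$
*where $\Theta=\delta+2\Delta\|\nabla f(\hat x)\|+L\Delta^2=O\big((n/s)\sqrt\varepsilon\big)$.*

The probability is at least the one in Theorem 3.2 of Higuchi et al. The factor in front of $\Theta$ is bounded by an absolute constant when $r\le s/2$. For $r$ close to $s$, it is larger than the factor in their Lemma 3.4. That lemma concerns a single fixed sketch, whereas our bound accounts for the random stopping time.

## 4 Future work

The proof uses the distribution of the sketch only in Lemma 3.4, so it applies to any ensemble for which iterations are good with high probability. It would be useful to know whether (1) also shortens the analysis of line search, of adaptive choices of $\delta$, and of local convergence.

## A Preparation of the theoretical analysis

### A.1 Existing results

Assumption 1 gives $\|H\|\le L$ and the standard estimates
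$$f(x+p)\le f(x)+m(p)+\tfrac M6\|p\|^3,\qquad \|\nabla f(x)\|^2\le2L\,(f(x)-\inf f). \tag{3}$$
The first is Taylor's theorem. The second follows from $\inf f\le f(x-\nabla f(x)/L)\le f(x)-\|\nabla f(x)\|^2/(2L)$.

We cite one result on random matrices (Davidson and Szarek, 2001, Theorem II.13). If $\Gamma$ is an $n\times s$ matrix with independent standard normal entries and $s\le n$, then for $\xi>0$,
$$\Pr\big[\|\Gamma\|>\sqrt n+\sqrt s+\xi\big]\le e^{-\xi^2/2}. \tag{4}$$
The same theorem bounds $\Pr[\sigma_{\min}(\Gamma)<\sqrt n-\sqrt s-\xi]$ by $e^{-\xi^2/2}$. We use this second half only for Proposition 3.2.

### A.2 Proof of Lemma 3.1

Since $F$ has the diagonal entry $-\delta<0$, the minimum in Step 2 is negative. So $[v;t]$ is a unit eigenvector for the least eigenvalue of $F$, and hence for the least eigenvalue $\lambda$ of
$$G=F+\delta I=\begin{bmatrix}\tilde H+\delta I&\tilde g\\ \tilde g^\top&0\end{bmatrix}.$$
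The zero on the diagonal shows that $\lambda\le0$.

Step 3 rescales this eigenvector to $y=[u;\sigma]$, with $\sigma\in\{0,1\}$ and $\|y\|\ge1$. The last row of $Gy=\lambda y$ reads $g^\top d=\lambda\sigma$. Hence $g^\top d\le0$, and $\sigma g^\top d=g^\top d$ because $\sigma^2=\sigma$. It follows that, for every $w$,
$$2\psi(u)=y^\top Gy=\lambda\|y\|^2\le\lambda\le\frac{[w;1]^\top G\,[w;1]}{1+\|w\|^2}=\frac{2\psi(w)}{1+\|w\|^2}.\qquad\blacksquare$$

### A.3 Proof of Lemma 3.4

Let $X$ be chi-square with $j$ degrees of freedom, and let $a>0$. The usual exponential form of Markov's inequality (cf. Dasgupta and Gupta, 2003) gives
$$\Pr[X\le aj]\le e^{j/2}\,\mathbb E\,e^{-X/(2a)}=e^{j/2}(1+1/a)^{-j/2}\le(ea)^{j/2}. \tag{5}$$
For fixed $g\ne0$, the variable $s\|Pg\|^2/\|g\|^2$ is chi-square with $s$ degrees of freedom. Since $e^3<25$,
$$\Pr\big[\|Pg\|<\|g\|/5\big]\le(e/25)^{s/2}\le e^{-s}.$$
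This is trivially true for $g=0$ as well. Finally, (4) with $\Gamma=\sqrt s\,P^\top$ and $\xi=\sqrt{2s}$ gives $\Pr[\|P\|>\kappa]\le e^{-s}$. $\blacksquare$

## B Proofs for the theoretical analysis

### B.1 The case $\|d_k\|>\Delta$: proof of Lemma 3.2

Taking $w=0$ in (1) gives $\psi(u)\le0$. As $\|d\|\le\kappa\|u\|$, we obtain
$$m(d)\le-\tfrac\delta2\|u\|^2\le-\tfrac{\sqrt\varepsilon}{2}\|d\|^2.$$
Let $\eta=\Delta/\|d\|\in(0,1)$. Since $g^\top d\le0$,
$$m(\eta d)=\eta^2m(d)+(\eta-\eta^2)\,g^\top d\le-\tfrac{\sqrt\varepsilon}{2}\Delta^2.$$
By (3), $f(x_{k+1})-f(x_k)\le-\frac{\sqrt\varepsilon}2\Delta^2+\frac M6\Delta^3=-\varepsilon^{3/2}/(3M^2)$. $\blacksquare$

### B.2 The case $\|d_k\|\le\Delta$: proof of Lemma 3.3

If $\tilde g=0$, then $g=0$ because the iteration is good, and there is nothing to prove. Otherwise take $w=-h\tilde g/\|\tilde g\|$ with $h>0$. Using $\|\tilde H+\delta I\|\le A$ and $\|d\|\le\Delta$, we have
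$$\psi(w)\le-h\|\tilde g\|+\tfrac12Ah^2,\qquad \psi(u)\ge m(d)\ge-|g^\top d|-\tfrac12L\Delta^2.$$
Thus (1) gives
$$h\|\tilde g\|\le\tfrac12Ah^2+(1+h^2)\big(|g^\top d|+\tfrac12L\Delta^2\big). \tag{6}$$
Put $h=10\Delta$, use $\|\tilde g\|\ge\|g\|/5$ and $|g^\top d|\le\Delta\|g\|$, and divide by $\Delta$:
$$2\|g\|\le50A\Delta+(1+100\Delta^2)\big(\|g\|+\tfrac12L\Delta\big).$$
Since $\Delta^2\le1/8$ and $\kappa\ge2+\sqrt2$, we have $\frac12(1+100\Delta^2)L\le7L\le A$. Rearranging proves the lemma. $\blacksquare$

### B.3 Proof of Theorem 3.1

Draw all the matrices $P_k$ in advance, and keep $x_k$ constant after the algorithm stops. Then $P_k$ is independent of $x_k$ for every $k$. By Lemma 3.4 and a union bound, the iterations $0,\dots,U_\varepsilon-1$ are all good with probability at least $1-2U_\varepsilon e^{-s}$. We work on this event.

If none of these iterations stopped, Lemma 3.2 would make $f$ decrease by at least $U_\varepsilon\varepsilon^{3/2}/(3M^2)>D$, which is impossible. So the algorithm stops at some $k<U_\varepsilon$, with $f(x_k)\le f(x_0)$. Lemma 3.3 gives
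$$\|g_k\|\le51A\Delta+100\Delta^2\|g_k\|.$$
If $\varepsilon\le M^2/200$, then $100\Delta^2\le\frac12$, so $\|g_k\|\le102A\Delta$. In every case $\|g_k\|\le\sqrt{2LD}$ by (3), and inserting this on the right gives the inequality in (2).

Since $\kappa^2\le(1+\mathcal C)^2n/s$ and $\sqrt\varepsilon\le M$, the bound in (2) is $O((n/s)\sqrt\varepsilon)$. Finally, $s\le Kn\varepsilon^{1/\tau}$ is equivalent to $\sqrt\varepsilon\le(Kn/s)^{\tau/2}\varepsilon$, which gives the last assertion. $\blacksquare$

## C Proofs of the extensions

Nothing in this appendix is used for Theorem 3.1.

### C.1 Proof of Proposition 3.1

Let $V$ be the subspace. In Appendix A.2, let $\lambda$ be the minimum of the Rayleigh quotient of $G$ on $V$. Since $[0;1]\in V$, we still have $\lambda\le0$, and $[v;t]$ is a unit vector attaining this minimum. Hence $Gy-\lambda y$ is orthogonal to $V$.

Taking inner products with $[0;1]$ and with $y$ gives $g^\top d=\lambda\sigma$ and $y^\top Gy=\lambda\|y\|^2$. So Lemma 3.1 holds for every $w$ with $[w;1]\in V$. This includes all multiples of $\tilde g$, which are the only trial vectors used in Appendix B. $\blacksquare$

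### C.2 Proof of Proposition 3.2

Add the condition $\sigma_{\min}(P^\top)\ge\frac15\sqrt{n/s}$ to the definition of a good iteration. For $n\ge25s$ we have $\frac15\sqrt{n/s}\le\sqrt{n/s}-4$. By the second half of the Davidson–Szarek theorem with $\xi=3\sqrt s$, the new condition fails with probability at most $e^{-9s/2}$. Lemma 3.4 still holds, because
$$(e/25)^{s/2}+e^{-9s/2}\le\big(\sqrt e/5+e^{-9/2}\big)^s\le e^{-s}.$$

Argue as in Appendix B.3. At the final iteration, $\|u\|\le\beta:=5\sqrt{s/n}\,\Delta\le\Delta$, so $|g^\top d|=|\tilde g^\top u|\le\beta\|\tilde g\|$. Take $h=2\beta$ in (6), so that $1+h^2\le3/2$. Since $L\Delta^2\le A\beta^2/25$, we obtain
$$\tfrac12\beta\|\tilde g\|\le2A\beta^2+\tfrac34L\Delta^2\le\tfrac52A\beta^2.$$
Therefore $\|g\|\le5\|\tilde g\|\le25A\beta=125\sqrt{s/n}\,A\Delta$. $\blacksquare$

### C.3 Proof of Theorem 3.2

We may assume $U_\varepsilon e^{-s}\le1$, since otherwise the claimed probability is negative. At the final iteration, $2\psi(u)\ge-2\Delta\|g\|-L\Delta^2$. Replacing $w$ by $hw$ in (1) and letting $h\to\infty$ gives
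$$w^\top\tilde Hw\ge-\Theta\|w\|^2\qquad\text{for all }w. \tag{7}$$

To pass from $\tilde H$ to $H$, we use the distance from one Gaussian vector to the span of the others. This is a standard device in the study of smallest singular values (cf. Rudelson and Vershynin, 2009).

Consider any $k<U_\varepsilon$ at which $H_k$ has rank at most $r$ and a negative eigenvalue. Write $H_k=\sum_{i=1}^r\lambda_ib_ib_i^\top$, where $\lambda_1=\lambda_{\min}(H_k)$ and the orthonormal vectors $b_i$ depend only on $x_k$. Let $w_k$ be the component of $P_kb_1$ orthogonal to $P_kb_2,\dots,P_kb_r$. Then
$$w_k^\top\tilde H_kw_k=\lambda_1\|w_k\|^4. \tag{8}$$

Given $x_k$, the vectors $P_kb_i$ are independent $\mathcal N(0,I/s)$, so $s\|w_k\|^2$ is chi-square with $q$ degrees of freedom. Put $a=e^{-3-2s/q}$. By (5), the event $s\|w_k\|^2\le aq$ has conditional probability at most $e^{-q-s}$. Thus, outside an event of probability at most $U_\varepsilon e^{-q-s}\le e^{-q}$, we have $\|w_k\|^2>aq/s$ at every such $k$.

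Intersect this with the event used in Appendix B.3. If the final Hessian is positive semidefinite, there is nothing to prove. If it has rank at most $r$ and a negative eigenvalue, then (7) and (8) give
$$\lambda_1\ge-\frac{\Theta}{\|w_k\|^2}\ge-\frac{s}{aq}\,\Theta.$$
The order of $\Theta$ follows from (2). $\blacksquare$
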